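\documentclass[english]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{geometry}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\um}{\underline m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newtheorem{thms}{Theorem}[section]
\newtheorem{lem}[thms]{Lemma}

\begin{document}
\title{PCA from diagonally reduced data: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider low-rank signals $S_i\in\R^p$ seen through random diagonal matrices $D_i$ and noise, as $Y_i=D_i(S_i+\ep_i)$ or $Y_i=D_iS_i+\ep_i$. Dobriban, Leeb and Singer found the almost sure limits of the leading singular values of the data matrix, and of the angles between its singular vectors and the signal directions, when $p/n\to\gamma>0$.

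We give a short proof of their theorem. An eigenvector whose eigenvalue lies above the noise must have a non-vanishing projection on the signal space. The number of such eigenvalues is therefore the rank of an $r\times r$ spectral measure, where $r$ is the number of spikes. The weak limit of this measure comes from one leave-one-out calculation on the negative real axis, and it gives all eigenvalues and angles at once. We use no determinant equation or local law, and we prove the required bound on the heteroskedastic noise directly. We also identify one boundary case where the original statement is false.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) estimates the directions of largest variance by the top eigenvectors of a sample covariance matrix. Its accuracy in high dimensions is usually studied in the \emph{spiked model} \citep{johnstone}, where the signals
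\[
S_i=\sum_{k=1}^r\ell_k^{1/2}z_{ik}u_k\in\R^p,\qquad i=1,\dots,n,
\]
lie in a space of fixed dimension $r$ and are corrupted by noise $\ep_i$. \citet{dls} considered the situation where each sample also passes through a random diagonal matrix $D_i$. In their \emph{reduced-noise model}, which covers missing data,
\begin{equation}\label{model1}
Y_i=D_iS_i+D_i\ep_i .
\end{equation}
In their \emph{unreduced-noise model}, which covers deconvolution,
\begin{equation}\label{model2}
Y_i=D_iS_i+\ep_i .
\end{equation}
Their methods for covariance estimation and denoising rest on their Thm.\ 2.1. It describes the limiting bulk spectrum of the data, the limits of the top $r$ eigenvalues, and the limiting angles between sample and population PCs. The purpose of this paper is to prove that theorem more simply.

The idea is as follows. Write the data matrix as a low-rank signal plus noise of norm $b+o(1)$. A unit vector that is stretched by more than $b+\ep$ cannot be almost orthogonal to the signal directions. So every outlying eigenvalue carries mass of order one in the spectral measure taken along those directions. Weak convergence of this measure then both locates and counts the outliers. Weak convergence can be checked at negative values of the spectral parameter, where all the resolvents involved are positive definite and bounded.

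Sec.\ \ref{results} states the theorem and compares the proof with earlier ones. Sec.\ \ref{proofs} contains the proofs.

\section{Probabilistic results}\label{results}

\subsection{Main result}\label{main}

Let $n,p\to\infty$ with $p/n\to\gamma\in(0,\infty)$. The strengths $\ell_k>0$ are fixed. The $u_k$ are deterministic unit vectors with $|u_k|_\infty\le C\log(p)^B/p^{1/2}$. The noise and the reduction matrices are
\[
\ep_i=\Gamma^{1/2}\alpha_i,\qquad D_i=\mu+\Sigma^{1/2}E_i,\qquad E_i=\diag(E_{i1},\dots,E_{ip}),
\]
with deterministic $\Gamma=\diag(g_j^2)$, $\mu=\diag(\mu_j)$ and $\Sigma=\diag(\sigma_j^2)$. The families $(z_{ik})$, $(\alpha_{ij})$ and $(E_{ij})$ are independent of each other, and each has independent standardized entries.

To treat both models together, let $N_i=Y_i-D_iS_i$ be the effective noise. Its covariance $M=\diag(M_j)$ is $\Gamma(\mu^2+\Sigma)$ in model \eqref{model1} and $\Gamma$ in model \eqref{model2}. We assume that the eigenvalue distribution of $M$ converges weakly to a compactly supported law $H$, and that
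\begin{equation}\label{implicit}
\max_j\sigma_j\le C,\qquad \max_{i,j}|N_{ij}|=o(n^{1/2})\quad\text{almost surely (a.s.)}.
\end{equation}
Both conditions in \eqref{implicit} are implicit in \citet{dls}, whose proof uses bounded $\sigma_j$ and invokes theorems for iid arrays. The second is weaker than the iid assumption. Indeed $|N_{ij}|\le \|M\|^{1/2}(1+|E_{ij}|)|\alpha_{ij}|$, so for infinite iid arrays it follows from Assumptions 1 and 2 below by the Borel--Cantelli lemma.

Let $F=F_{\gamma,H}$ be the general Marchenko--Pastur law, and let $\underline F=\gamma F+(1-\gamma)\delta_0$. These are compactly supported probability measures on $[0,\infty)$. Their Stieltjes transforms are $m(\zeta)=\int(t-\zeta)^{-1}dF(t)$ and $\um(\zeta)=\gamma m(\zeta)-(1-\gamma)/\zeta$. They are characterized by
\begin{equation}\label{mp}
\zeta=\psi(-\um(\zeta))\quad(\zeta\in\mathbb C^+),\qquad\text{where}\quad \psi(s)=\frac1s+\gamma\int\frac{t\,dH(t)}{1-st}.
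\end{equation}
Put $b^2=\max\supp(F)$ and $h=\max\supp(H)$. The D-transform is $D(\zeta)=\zeta\, m(\zeta)\,\um(\zeta)$. For $x>b^2$,
\begin{equation}\label{Dform}
D(x)=\int\frac{dF(t)}{x-t}\cdot\int\frac{x\,d\underline F(t)}{x-t}.
\end{equation}
Hence on $(b^2,\infty)$ the function $D$ is convex, $D'<0$, $D\ge|m|$, and $D(\infty)=0$. We write $D(b^2)$ and $D'(b^2)$ for the limits from the right, which may be infinite.

Finally, let $\tilde Y$ be the $n\times p$ matrix with rows $n^{-1/2}Y_i^\top$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\tilde Y^\top\tilde Y$, with orthonormal eigenvectors $\hat u_1,\dots,\hat u_p$. The normalized reduced signals are $\nu_k=\mu u_k/\|\mu u_k\|$.

\begin{thms}[Diagonally reduced spiked models]\label{thm}
In model \eqref{model1} or \eqref{model2}, assume in addition:
\begin{enumerate}
\item $\E\alpha_{ij}^4$, $\E E_{ij}^4$ and $\E|z_{ik}|^{4+\phi}$ are uniformly bounded, for some $\phi>0$.
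\item $\|M\|\to h$.
\item $\|\mu u_k\|^2\to\tau_k>0$.
\item $u_j^\top\mu(M-\zeta I_p)^{-1}\mu u_k\to I(j=k)\,\tau_k\int(t-\zeta)^{-1}dH(t)$ for all $\zeta\in\mathbb C^+$.
\end{enumerate}
Set $\theta_k=\tau_k\ell_k$, and label the spikes so that $\theta_1\ge\dots\ge\theta_r$. Then the following hold a.s., for all $j,k\le r$.
\begin{enumerate}
\item[(a)] The eigenvalue distribution of $\tilde Y^\top\tilde Y$ converges weakly to $F$.
\item[(b)] $\lambda_k\to t_k^2$, where $t_k^2=D^{-1}(1/\theta_k)$ if $\theta_kD(b^2)>1$, and $t_k^2=b^2$ otherwise.
\item[(c)] If $\theta_kD(b^2)>1$, then
\[
\sum_{l:\,\theta_l=\theta_k}(\nu_j^\top\hat u_l)^2\to I(\theta_j=\theta_k)\,c_k^2,\qquad c_k^2=\frac{m(t_k^2)}{\theta_kD'(t_k^2)}.
\]
In particular, $(\nu_j^\top\hat u_k)^2\to I(j=k)\,c_k^2$ when $\theta_k$ is not repeated.
\item[(d)] If $\theta_kD(b^2)\le1$, then $(\nu_j^\top\hat u_k)^2\to0$, except possibly when both $\theta_jD(b^2)=1$ and $D'(b^2)>-\infty$.
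\end{enumerate}
\end{thms}

This is Thm.\ 2.1 of \citet{dls} with three corrections to its wording. Condition \eqref{implicit} is made explicit. The spikes are ordered and grouped by $\tau_k\ell_k$ rather than by $\ell_k$. One boundary case is excluded in (d). Sec.\ \ref{examples} shows that the statement is false if any one of these is omitted. By \eqref{Dform}, the boundary case cannot occur when $\int(b^2-t)^{-2}dF(t)=\infty$. This covers every square-root edge, including the standard Marchenko--Pastur law used for covariance estimation and denoising in that paper.

\subsubsection{Comments on the proof}

The original proof follows \citet{bgn}. It writes the outliers as roots of a $2r\times2r$ determinant, and finds the uniform limits of three kinds of resolvent forms to the right of the bulk. One of these limits requires reopening the proof of \citet{bmp} to let the spectral parameter approach the real axis. The angles need a kernel equation, a norm identity and three further limits with squared resolvents. The bulk law is quoted, and so is the theorem of \citet{bs98} on the edge of the noise spectrum.

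None of these steps is used here. One resolvent calculation at negative arguments (Lemma \ref{res_lem}) gives the bulk law and the limiting spectral measure. The triangle inequality \eqref{visible} takes the place of the determinant. The squared cosines are masses of atoms, which also handles part (d), where the outlier equation does not apply. The noise edge (Lemma \ref{edge_lem}) is proved in about half a page. The only limit theorem for random matrices that we quote is the norm bound for white noise, and it serves only to discard small error terms.

\subsection{Related work}

The closest work is \citet{noiry}, from which we take the idea of reading outliers and cosines from the atoms of a spectral measure. That paper uses the scalar measure along an eigenvector of the population covariance. It assumes all moments, obtains convergence in probability, and counts the outliers by interlacing in the rank-one case. It is well known that outlying eigenvectors correlate with the signal. What we add is the use of this fact, together with a matrix-valued measure, to count the outliers at any fixed rank.

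\citet{dls2} give a later version of the theorem, under $6+\phi$ moments on the noise. \citet{shmalo} treats growing rank by inertia counts and contour integrals, starting from resolvent estimates near the outliers.

The leave-one-out calculation in Lemma \ref{res_lem} is classical; see \citet{bmp} and \citet{bsbook}. Lemma \ref{edge_lem} uses the barrier method of \citet{bss}, which \citet{sv} brought to random matrices. \citet{ct} obtained the sharp white-noise edge in this way, and our first move is a version of their regularity shift. We add columns instead of rows, so that unequal variances only change the step sizes. For identically distributed standardized entries, Lemma \ref{edge_lem} is due to \citet{bs98}. In model \eqref{model1} their law can vary from column to column.

The jump in the cosine behind the exception in (d) is studied by \citet{bocchi}.

\section{Proofs}\label{proofs}

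We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Scalars added to matrices are multiples of the identity. We use four standard facts, numbered as in \citet{bsbook}. In the first two, $q\ge2$.
\begin{enumerate}
\item[(F1)] Martingale differences satisfy $\|\sum_i\xi_i\|_q\le C_q(\sum_i\|\xi_i\|_q^2)^{1/2}$ (Burkholder's inequality, Lemma 2.12, followed by Minkowski's).
\item[(F2)] If $\xi$ has independent standardized entries with $\|\xi_j\|_{2q}\le K$, and $Q$ is a fixed matrix, then $\|\xi^\top Q\xi-\tr Q\|_q\le C_{q,K}\|Q\|_F$ (Lemma B.26).
\item[(F3)] Let the $n\times p$ matrix $(x_{ij})$ have independent centered entries of variance $\omega^2$, with $\E|x_{ij}|^3\le C$ and $|x_{ij}|\le\delta_nn^{1/2}$, where $\delta_n\to0$. Then (Thm.\ 5.9)
\begin{equation}\label{by}
\limsup n^{-1/2}\|(x_{ij})\|\le\omega(1+\sqrt\gamma)\quad\text{a.s.}
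\end{equation}
\item[(F4)] If $x>b^2$ and $s=-\um(x)$, then $1/s\notin\supp(H)$ and $\psi(s)=x$ (Lemma 6.1, due to \citealp{sc}).
\end{enumerate}
In (F4), $1/s$ is positive, continuous in $x$, and tends to $\infty$ with $x$. Therefore $sh<1$.

\subsection{Proof of Thm.\ \ref{thm}}

\subsubsection{The main argument}

Let $Z=n^{-1/2}(z_{ik})\in\R^{n\times r}$ and $\Theta=\diag(\theta_k)$. Let $V\in\R^{p\times r}$ have columns $v_k=\tau_k^{-1/2}\mu u_k$. Since $\|v_k-\nu_k\|\to0$, we may replace $\nu_k$ by $v_k$ in the theorem. The probabilistic input consists of three lemmas, proved in the following sections.

\begin{lem}[Reduction to bounded noise]\label{trunc_lem}
For each large constant $K$ we can write
\[
\tilde Y=X+\Delta,\qquad X=Z\Theta^{1/2}V^\top+A,\qquad A=n^{-1/2}WM^{1/2},
\]
where $W$ is independent of $Z$ and has independent standardized entries bounded by $2K$. A.s., $\|Z\|_F^2\to r$ and $\limsup\|\Delta\|\le C/K$, with $C$ independent of $K$.
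\end{lem}

\begin{lem}[The resolvent]\label{res_lem}
Let $f_k=m/(1-\theta_kD)$. For fixed $K$ and $\eta>0$, the matrix $R=(X^\top X+\eta)^{-1}$ satisfies, a.s.,
\[
p^{-1}\tr R\to m(-\eta),\qquad V^\top RV\to\diag(f_1(-\eta),\dots,f_r(-\eta)).
\]
\end{lem}

\begin{lem}[The noise edge]\label{edge_lem}
For fixed $K$, $\limsup\|A\|\le b$ a.s.
\end{lem}

Let $K\to\infty$ along the integers. Lemmas \ref{trunc_lem} and \ref{edge_lem} give, a.s.,
\begin{equation}\label{noise}
\limsup\|\tilde Y-Z\Theta^{1/2}V^\top\|\le b .
\end{equation}
In particular $\|\tilde Y\|$ is bounded. Replacing $X$ by $\tilde Y$ changes $R$ by at most $\eta^{-2}\|\Delta\|(2\|\tilde Y\|+\|\Delta\|)$ in norm. So a.s.\ the limits of Lemma \ref{res_lem} hold for $\tilde Y$, for all rational $\eta>0$. Fix an outcome with all these properties. The rest of the argument is deterministic.

\medskip\noindent\textbf{Step 1: The spectral measure.} Consider the measure with values in the positive semidefinite $r\times r$ matrices
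\[
\rho_n=\sum_{i=1}^p(V^\top\hat u_i)(V^\top\hat u_i)^\top\,\delta_{\lambda_i}.
\]
Its mass and support are bounded, and its Stieltjes transform is $V^\top(\tilde Y^\top\tilde Y-\zeta)^{-1}V$. By analyticity, a finite measure on $[0,\infty)$ is determined by its transform at the negative rationals. So all subsequential limits of $\rho_n$ coincide. Thus $\rho_n$ converges weakly to $\rho=\diag(\rho^{(1)},\dots,\rho^{(r)})$, where $\rho^{(k)}$ has transform $f_k$. The same reasoning applied to the trace proves (a).

Near $(b^2,\infty)$ the function $f_k$ is meromorphic, and it is real on that interval. If $\theta_kD(b^2)\le1$, it has no pole there. Otherwise its only pole there is $t_k^2$, and $(t_k^2-\zeta)f_k(\zeta)\to c_k^2>0$ as $\zeta\to t_k^2$. By Stieltjes inversion,
\begin{equation}\label{atoms}
\rho^{(k)}\big|_{(b^2,\infty)}=
\begin{cases}
c_k^2\,\delta_{t_k^2}&\text{if }\theta_kD(b^2)>1,\\
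0&\text{otherwise.}
\end{cases}
\end{equation}

\medskip\noindent\textbf{Step 2: Eigenvalues.} Fix $x>b^2$ different from all $t_k^2$. Let $U$ be the matrix whose columns are the $\hat u_i$ with $\lambda_i>x$. By \eqref{noise}, every unit vector $y$ in their span satisfies
\begin{equation}\label{visible}
\sqrt x\le\|\tilde Yy\|\le b+o(1)+C\|V^\top y\|.
\end{equation}
So for large $n$ we have $\|V^\top y\|\ge c$ for all such $y$, with a constant $c>0$. It follows that the matrix $\rho_n((x,\infty))=(V^\top U)(V^\top U)^\top$ has rank $\#\{i:\lambda_i>x\}$ and has no eigenvalue in $(0,c^2)$. It converges to $\rho((x,\infty))$, and this gap forces the two ranks to agree eventually. By \eqref{atoms},
\[
\#\{i:\lambda_i>x\}=\#\{k:t_k^2>x\}\qquad\text{for all large }n.
\]
Also $\liminf\lambda_k\ge b^2$ for each fixed $k$, by (a). Varying $x$ proves (b), and shows that $\lambda_{r+1}\to b^2$.

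\medskip\noindent\textbf{Step 3: Angles.} Suppose $\theta_kD(b^2)>1$, and let $J$ be a small interval around $t_k^2$. By Step 2, for large $n$ it contains exactly those $\lambda_l$ with $\theta_l=\theta_k$. The sum in (c) is then $\rho_n(J)_{jj}$, which tends to $\rho^{(j)}(J)$. Now \eqref{atoms} gives (c).

Suppose instead that $\theta_kD(b^2)\le1$, so that $\lambda_k\to b^2$. Weak convergence gives
\[
\limsup\,(v_j^\top\hat u_k)^2\le\rho^{(j)}(\{b^2\})=\lim_{x\downarrow b^2}\frac{(b^2-x)\,m(x)}{1-\theta_jD(x)} .
\]
The equality holds by dominated convergence, because $\rho^{(j)}$ has no mass just to the right of $b^2$. Here $|m(x)|\le D(b^2)\le1/\theta_k$. So the limit is zero if $\theta_jD(b^2)\ne1$. If $\theta_jD(b^2)=1$, it equals $m(b^2+)/(\theta_jD'(b^2))$, which is zero when $D'(b^2)=-\infty$. This proves (d). \qed

\subsubsection{Proof of Lemma \ref{trunc_lem}}

\textbf{Part 1: A variant of (F3).} The bound \eqref{by} also holds for independent centered entries with variances at most $\omega^2$, bounded fourth moments, and $\max|x_{ij}|=o(n^{1/2})$ a.s.

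To see this, choose a deterministic $\delta_n\to0$, with $\delta_n\ge n^{-1/4}$, so slowly that a.s.\ $\max|x_{ij}|\le\delta_nn^{1/2}$ for large $n$. Truncate the entries at this level and center them, obtaining a matrix $X'$. Centering moves each entry by $O(n^{-3/4})$, and hence the matrix by $O(n^{1/4})$ in norm. Let $X''$ consist of independent random signs, scaled so that the entries of $X'\pm X''$ have variance $\omega^2$. Then (F3) applies to both matrices $X'\pm X''$, and $X'$ is their average.

\medskip\noindent\textbf{Part 2: The signal.} We have $Y_{ij}=\mu_jS_{ij}+\sigma_jS_{ij}E_{ij}+N_{ij}$. The first term contributes $Z\Theta^{1/2}V^\top$ to $\tilde Y$. By (F1) with $q=2+\phi/2$, the $L^q$ norm of $\|Z\|_F^2-r$ is $O(n^{-1/2})$. As $q>2$, Borel--Cantelli gives $\|Z\|_F^2\to r$ a.s.

For the second term, $x_{ij}=\sigma_jS_{ij}E_{ij}$, delocalization gives
\[
\E\max_{i,j}|S_{ij}|^{4+\phi}\le Cn\bigl(\log(p)^B/p^{1/2}\bigr)^{4+\phi},\qquad
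\E\max_{i,j}|n^{-1/2}x_{ij}|^4\le C\log(p)^{4B}/n^2 .
\]
Both bounds are summable in $n$, so both maxima tend to zero a.s. Conditionally on the $z_{ik}$, Part 1 therefore applies to $(x_{ij})$ with any $\omega>0$. Thus $n^{-1/2}\|(x_{ij})\|\to0$ a.s.

\medskip\noindent\textbf{Part 3: The noise.} Write $N_{ij}=M_j^{1/2}w_{ij}$, taking $w_{ij}=\alpha_{ij}$ if $M_j=0$. In both models the $w_{ij}$ are independent and standardized, are independent of $Z$, and satisfy $\E w_{ij}^4\le C$. Hence $\|w_{ij}I(|w_{ij}|>K)\|_2\le C/K$. Let $W_{ij}$ be the standardization of $w_{ij}I(|w_{ij}|\le K)$. For large $K$ we get $|W_{ij}|\le2K$ and $\|w_{ij}-W_{ij}\|_2\le C/K$. By \eqref{implicit}, Part 1 applies to $N_{ij}-M_j^{1/2}W_{ij}$ with $\omega=C/K$. \qed

\subsubsection{Proof of Lemma \ref{res_lem}}

Write $X^\top X=n^{-1}\sum_ix_ix_i^\top$, where $x_i=L\xi_i$ and $L=[V\Theta^{1/2},\,M^{1/2}]$. The vectors $\xi_i\in\R^{r+p}$ are independent. Their entries are independent, standardized, and bounded in $L^{2q}$ for $q=2+\phi/2$. The covariance $T=LL^\top=M+V\Theta V^\top$ has bounded norm, and its eigenvalue distribution tends to $H$.

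Let $R_i$ be $R$ with the sample $x_i$ left out, and let $\beta_i=(1+n^{-1}x_i^\top R_ix_i)^{-1}\in(0,1]$. Then $\|R\|,\|R_i\|\le1/\eta$, and the Sherman--Morrison formula gives
\[
Rx_i=\beta_iR_ix_i,\qquad R_i-R=n^{-1}\beta_iR_ix_ix_i^\top R_i .
\]
Below, $a$ and $a'$ are deterministic unit vectors, and all bounds are uniform in them.

\medskip\noindent\textbf{Part 1: Concentration.} By (F1), $\|a^\top x_i\|_{2q}\le C$. As $R_i$ is independent of $x_i$, Cauchy--Schwarz gives the first of the bounds
\begin{equation}\label{conc}
\|a^\top(R-R_i)a'\|_q\le C/n,\qquad \|a^\top(R-\E R)a'\|_q\le Cn^{-1/2}.
\end{equation}
The second follows from the first and (F1). Indeed $R-\E R=\sum_i(\E_i-\E_{i-1})(R-R_i)$, where $\E_i$ conditions on $x_1,\dots,x_i$. Averaging over coordinate vectors shows that \eqref{conc} also holds for the functionals $n^{-1}\tr(\cdot)$ and $n^{-1}\tr(T\,\cdot)$. Since $q>2$, by Borel--Cantelli it suffices to prove the lemma with $\E R$ in place of $R$.

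\medskip\noindent\textbf{Part 2: The mean.} Put $\kappa_n=(1+n^{-1}\tr(T\,\E R))^{-1}\in(0,1]$. By (F2) applied to $L^\top R_iL$, and then \eqref{conc}, the variable $n^{-1}x_i^\top R_ix_i$ is within $Cn^{-1/2}$ of $n^{-1}\tr(T\,\E R)$ in $L^2$. So $\|\beta_i-\kappa_n\|_2\le Cn^{-1/2}$. Using $I-\eta R=X^\top XR$, H\"older's inequality and \eqref{conc}, we obtain
\[
a^\top(I-\eta\,\E R)a'=\frac1n\sum_{i=1}^n\E\bigl[\beta_i\,(a^\top x_i)(x_i^\top R_ia')\bigr]=\kappa_n\,a^\top T(\E R)a'+O(n^{-1/2}).
\]
Because $\|(\kappa_nT+\eta)^{-1}\|\le1/\eta$, this yields
\begin{equation}\label{equiv}
\|\E R-(\kappa_nT+\eta)^{-1}\|=O(n^{-1/2}).
\end{equation}
Substituting \eqref{equiv} into the definition of $\kappa_n$, we see that each limit point $\kappa\in[0,1]$ solves
\[
\kappa+\gamma\int\frac{\kappa t}{\kappa t+\eta}\,dH(t)=1 .
\]
The left side is strictly increasing in $\kappa\ge0$. Letting $\zeta\to-\eta$ in \eqref{mp} shows that $\eta\,\um(-\eta)$ is a solution. Hence $\kappa_n\to\kappa=\eta\,\um(-\eta)$. Since also $\kappa=1-\gamma+\gamma\eta\,m(-\eta)$, the last display says that $\int(\kappa t+\eta)^{-1}dH(t)=m(-\eta)$. Together with \eqref{equiv}, this proves the first claim.

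By Assumption 4, for each unit $y\in\R^r$ the spectral measure of $M$ at the vector $Vy$ converges weakly to $H$. So $Q=V^\top(\kappa M+\eta)^{-1}V\to m(-\eta)I_r$. The Woodbury identity now gives
\[
V^\top(\kappa T+\eta)^{-1}V=(I_r+\kappa Q\Theta)^{-1}Q\to\diag\left(\frac{m(-\eta)}{1+\theta_k\kappa\,m(-\eta)}\right).
\]
As $\kappa\,m(-\eta)=-D(-\eta)$, this proves the second claim. \qed

\subsubsection{Proof of Lemma \ref{edge_lem}}

Fix $x>b^2$ and let $s=-\um(x)$. By (F4), we can fix $\ep>0$ with $sh+\ep<1$. For large $n$ the numbers $\pi_j=(1+\ep)/(1-sM_j-\ep)$ are positive and uniformly bounded.

Let $A_j\in\R^n$ be the columns of $A$, and let $P_j=\sum_{l\le j}A_lA_l^\top$, so that $\|P_p\|=\|A\|^2$. We add the columns one at a time, and raise a barrier $y>\|P_j\|$ so that the potential $\tr(y-P_j)^{-1}$ never increases. We start from $P_0=0$ and $y=1/s$, with potential $ns$. Step $j$ consists of two moves.

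\medskip\noindent\textbf{Move 1.} If $y-\|P_{j-1}\|<n^{-2/3}$, raise $y$ by $n^{-2/3}$. This lowers the largest term of the potential by at least $n^{2/3}/2$. So it happens at most $2sn^{1/3}$ times, and raises $y$ by at most $2sn^{-1/3}$ in total. After this move, $G=(y-P_{j-1})^{-1}$ depends only on the earlier columns, and
\[
\tr G\le ns,\qquad\|G\|\le n^{2/3},\qquad\|G\|_F^2\le sn^{5/3}.
\]

\medskip\noindent\textbf{Move 2.} Add $A_jA_j^\top$, and raise $y$ by $d_j=\pi_j\,A_j^\top G^2A_j/\tr G^2$. Suppose that
\begin{equation}\label{good}
A_j^\top GA_j\le sM_j+\ep\qquad\text{and}\qquad d_j\|G\|\le\ep .
\end{equation}
Then $\tilde G=(y+d_j-P_{j-1})^{-1}$ commutes with $G$, and $G/(1+\ep)\preceq\tilde G\preceq G$. In particular $A_j^\top\tilde GA_j<1$, so $y+d_j>\|P_j\|$. By Sherman--Morrison, the potential changes by
\[
-d_j\tr(G\tilde G)+\frac{A_j^\top\tilde G^2A_j}{1-A_j^\top\tilde GA_j}\le-\frac{d_j\tr G^2}{1+\ep}+\frac{A_j^\top G^2A_j}{1-sM_j-\ep}=0 .
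\]
If \eqref{good} fails, we stop and set $d_l=0$ for $l>j$.

\medskip
Condition on the earlier columns and apply (F2) to the bounded entries of $W$. Using $\|G^2\|_F\le\tr G^2$, we get, for every $q\ge2$,
\[
\|A_j^\top GA_j-n^{-1}M_j\tr G\|_q\le Cn^{-1/6},\qquad\|d_j\|_q\le C/n .
\]
By Markov's inequality with $q=18$, the probability of ever stopping is $O(p\cdot n^{-3})$, which is summable. Moreover, $d_j$ has conditional mean at most $\pi_jM_j/n$. By (F1), $\sum_jd_j$ differs from the sum of the conditional means by $O(n^{-1/2})$ in $L^4$, and hence by $o(1)$ a.s. Therefore, a.s.,
\[
\limsup\|A\|^2\le\frac1s+\lim\frac1n\sum_{j=1}^p\pi_jM_j=\frac1s+\gamma\int\frac{(1+\ep)\,t}{1-st-\ep}\,dH(t).
\]
As $\ep\downarrow0$, the right side tends to $\psi(s)=x$. Letting $x\downarrow b^2$ completes the proof of the lemma, and of Thm.\ \ref{thm}. \qed

\subsection{Why the statement needs the corrections}\label{examples}

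The examples below are not needed for the proof. All use model \eqref{model2} and satisfy Assumptions 1--4. In the last three, $r=1$, $u_1=p^{-1/2}(1,\dots,1)^\top$, and the $z_{i1}$ are random signs.

\begin{enumerate}
\item \textbf{Order and ties.} If $\ell_1>\ell_2$ but $\theta_2>\theta_1>1/D(b^2)$, ordering by $\ell_k$ would give $\lim\lambda_1<\lim\lambda_2$, which is impossible. For $\theta_1=\theta_2$, take Gaussian data with $\Sigma=0$, $\Gamma=I_p$ and orthonormal $v_1,v_2$. By symmetry, $(\nu_1^\top\hat u_1)^2$ and $(\nu_2^\top\hat u_1)^2$ have the same law, so they cannot tend to $c_1^2>0$ and $0$.

\item \textbf{Unbounded $\sigma_j$.} Let $\mu=\Gamma=I_p$ and $\sigma_j=p^{1/2}$, and let $E_{ij}$, $\alpha_{ij}$ be random signs. The data are then a rank-one matrix plus iid noise of variance $1+\ell_1$, so (a) fails.

\item \textbf{Large noise entries.} Let $p=n$, $\Sigma=0$, $\mu=\Gamma=I_p$, and fix $\Lambda\ge1$. Take an infinite array of independent symmetric $\alpha_{ij}$, with $|\alpha_{ij}|=\Lambda(i+j)^{1/2}$ with probability $\Lambda^{-4}(i+j)^{-2}$. Otherwise let $|\alpha_{ij}|$ be the constant that makes the variance one. Then $\E\alpha_{ij}^4\le2$. The probabilities have infinite sum, so a.s.\ infinitely many large values occur, and $\limsup\lambda_1\ge\Lambda^2$. For large $\Lambda$ this contradicts (b).

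\item \textbf{The boundary case.} Let $\gamma=1/2$ and $\Sigma=0$, and take Gaussian noise. Let the $g_j^2$ be the $j/p$-quantiles of $dH(t)=3(1-t)^2dt$ on $[0,1]$. For $0<s<1$ we have $\psi'(s)\le-1+\frac12\int_0^13t^2dt=-\frac12$. By (F4), $|\um'|\le2$ on $(b^2,\infty)$, so $D(b^2)$ and $D'(b^2)$ are finite.

Take $\ell_1=1/D(b^2)$ and $\mu=(1+\ep)I_p$. For fixed $\ep>0$, part (c) gives the limit of $(\nu_1^\top\hat u_1)^2$. As $\ep\downarrow0$, this limit tends to $c_*^2=m(b^2+)/(\ell_1D'(b^2))>0$. Hence, if $\ep=\ep_n\to0$ slowly enough, $(\nu_1^\top\hat u_1)^2\to c_*^2$ in probability. For this sequence $\tau_1=1$ and $\theta_1D(b^2)=1$, so the original statement would assert the limit $0$.
\end{enumerate}

\end{document}
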